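# Locating the threshold at which a complex shift can hide an eigenvector near a subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal L$ be a self-adjoint operator with compact resolvent, and let $Q$ be the orthogonal projector onto a closed subspace $W$. Eigenvectors of $\mathcal L$ near $W$ can be sought through the spectrum of $\mathcal L+isQ$. Suppose that an eigenvalue $\lambda$ is separated from the others by a gap $d$, and that its unit eigenvectors are within distance $D$ of $W$. Darrow and Ovall showed that $\mathcal L+isQ$ has an eigenvalue within $sD$ of $\lambda+is$ when $0<s\le(1-D)d/2$. How large may $s$ actually be?

For $D\le1/\sqrt2$, we prove the same conclusion whenever $s\le d/(\sqrt3D)$, with the distance improved to $s\min\{D,3D^2\}$. The constant $1/\sqrt3$ is best possible. For $D\le1/\sqrt3$ and any given $s>(1+3D^2)\,d/(\sqrt3D)$, we construct real symmetric matrices for which every eigenvalue of $\mathcal L+isQ$ is arbitrarily far from $\lambda$, and every eigenvector is nearly orthogonal to $W$. In the same range of parameters, an arbitrarily wide strip around $\lambda$ can be free of spectrum in spatial localization problems, both for weighted graph Laplacians and for Neumann Laplacians in $\mathbb R^3$.

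## 1. Introduction

Often only a few eigenmodes of a physical system are of interest, such as those trapped in a given region or those that nearly respect a symmetry. A method that finds these modes without computing all the others is most useful when an empty answer can be trusted. This paper determines when that is so for one such method.

Let $\mathcal L$ be self-adjoint with compact resolvent on a Hilbert space $\mathcal H$. Let $Q$ be the orthogonal projector onto a closed subspace $W$, and write $\delta(v)=\|(I-Q)v\|/\|v\|$. Ovall and Reid [OR23] proposed to detect spatially localized eigenvectors from the spectrum of
$$\mathcal L(s)=\mathcal L+isQ,\qquad s>0,$$
and Darrow and Ovall [DO24] extended the approach to arbitrary subspaces. Consider an eigenvalue $\lambda$, with eigenspace $E(\lambda,\mathcal L)$, and numbers $d,D>0$ such that
$$\operatorname{dist}\big(\lambda,\operatorname{Spec}(\mathcal L)\setminus\{\lambda\}\big)\ge d,\qquad \delta(\psi)\le D\ \text{ for all nonzero }\psi\in E(\lambda,\mathcal L).\tag{H}$$
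The method rests on the *encoding bound*
$$\operatorname{dist}\big(\lambda+is,\operatorname{Spec}(\mathcal L(s))\big)\le sD.\tag{E}$$
This bound is what allows it to stop when $\mathcal L(s)$ has no eigenvalue near a segment $[a,b]+is$. In [DO24, Theorem 2.5], the left side of (E) is bounded by $sD^2/(1-2s/d)$ for $s<d/2$, which gives (E) for $s\le(1-D)d/2$. The restriction matters because $s$ is also the separation that the method creates between wanted and unwanted eigenvalues.

Perturbations of this kind originate in the dissipative barrier method for avoiding spectral pollution [Mar10, Str14]. The closest results there are due to Hinchcliffe and Strauss [HS16]. They enclose the spectrum by hyperbolas, which isolates the eigenvalues arising from $\lambda$ when $s<d$. For fixed $s$ and $d$, they also obtain an error of order $D^2$ as $D\to0$. Cuenin and Tretter [CT16] treat general non-symmetric perturbations that are small relative to the gap. More recently, Colbrook and Marletta [CM26] proved that domain truncation does not hide the essential spectrum of Schrödinger operators with a suitably integrable dissipative barrier. Our question concerns the effect of the perturbation itself. Ovall and Reid give examples of false positives [OR23], which can be discarded afterwards, whereas a false negative leaves nothing to examine. We know of no earlier determination of the range of $s$ in which (H) implies (E).

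We show that the governing quantity is $sD/d$. For $D\le1/\sqrt2$, hypothesis (H) gives
$$s\le\frac{d}{\sqrt3\,D}\quad\Longrightarrow\quad \operatorname{dist}\big(\lambda+is,\operatorname{Spec}(\mathcal L(s))\big)\le s\min\{D,3D^2\},$$
whatever the dimension of $\mathcal H$ and the multiplicity of $\lambda$. Conversely, suppose that
$$0<D\le\frac1{\sqrt3},\qquad s>\Big(\frac1{\sqrt3\,D}+\sqrt3\,D\Big)d.\tag{1.1}$$
Then (H) gives no upper bound at all on this distance, even for a simple eigenvalue. Thus, as $s$ increases by a factor just above $1+3D^2$, the worst-case distance passes from at most $3sD^2$ to infinity.

Section 2 proves the encoding bound by a trace inequality. Section 3 constructs the counterexamples. Section 4 draws the consequences for the choice of $s$, and transfers the counterexamples to graphs and to domains in $\mathbb R^3$.

## 2. Theoretical Results

For a square matrix $A$, we write $\Re A=(A+A^*)/2$ and $\Im A=(A-A^*)/(2i)$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Scalars stand for multiples of the identity, and $P^\perp=I-P$ for a projector $P$.

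In the range we are aiming for, the eigenvalue arising from $\lambda$ can collide with other eigenvalues (see Example 2.4), so we cannot isolate it by a contour. The following lemma takes the place of that argument.

**Lemma 2.1.** *Let $N$ be a square matrix, let $H=\Re N$, and let $P\ne0$ be an orthogonal projector. Suppose that $0<\sigma<1/3$ and*
$$H\ge P^\perp,\qquad \|PNv\|^2\le\sigma\langle Hv,v\rangle\quad\text{for all }v.\tag{2.1}$$
*Then $N$ has an eigenvalue $\nu$ such that*
$$1-\Re\nu\ge\sqrt{1-3\sigma+3(\Im\nu)^2}.\tag{2.2}$$

*Proof.* Choose an orthonormal basis in which $N$ is upper triangular. Write its diagonal entries as $\nu_k=1-a_k-ib_k$, with $a_k,b_k$ real. Put $p_k=P_{kk}\ge0$ and $m=\operatorname{rank}P=\sum p_k$. The diagonal entries of $H\ge P^\perp$ give
$$a_k\le p_k.\tag{2.3}$$

Let $c_k$ be real numbers, to be chosen later. Let $V$ be the upper triangular matrix that agrees with $P$ above the diagonal and has diagonal entries $z_k=p_k(1+ic_k)/2$. Then $V+V^*=P$, so $V=P/2+S$ with $S^*=-S$. The traces of $PS$ and $S^3$ are purely imaginary. Taking real parts in $\operatorname{tr}V^2=\sum z_k^2$ and $\operatorname{tr}V^3=\sum z_k^3$ therefore gives
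$$\|S\|_F^2=\frac m4-\Re\sum z_k^2,\qquad \|SP\|_F^2=\frac m{12}-\frac23\Re\sum z_k^3.\tag{2.4}$$
Splitting $S$ into its four blocks relative to $P$, we obtain
$$\|P^\perp VP^\perp\|_F^2=\|S\|_F^2-2\|SP\|_F^2+\|PSP\|_F^2\ge\frac m{12}-\Re\sum z_k^2+\frac43\Re\sum z_k^3.\tag{2.5}$$

Next we consider $\operatorname{tr}(PNV)$. Since $P=V+V^*$ and $VNV$ is triangular,
$$\Re\operatorname{tr}(PNV)=\Re\sum\nu_kz_k^2+\operatorname{tr}(V^*HV).$$
The Cauchy–Schwarz inequality and (2.1) give
$$\Re\operatorname{tr}(PNV)\le\sqrt m\,\|PNVP\|_F\le\sqrt{m\sigma\operatorname{tr}(PV^*HVP)}\le\frac{m\sigma}4+\operatorname{tr}(PV^*HVP).$$
Comparing the two, and using $H\ge P^\perp$, we find
$$\frac{m\sigma}4\ge\Re\sum\nu_kz_k^2+\operatorname{tr}(P^\perp V^*HVP^\perp)\ge\Re\sum\nu_kz_k^2+\|P^\perp VP^\perp\|_F^2.$$
Inserting (2.5) and multiplying by $12$ yields
$$m(1-3\sigma)\le\sum t_k,\qquad t_k=3p_k^2\big(a_k(1-c_k^2)-2b_kc_k\big)-2p_k^3(1-3c_k^2).\tag{2.6}$$

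We now choose the $c_k$. If $a_k\le\sqrt3|b_k|$, take $c_k=\pm1/\sqrt3$ with $b_kc_k\ge0$. Then
$$t_k=2p_k^2\big(a_k-\sqrt3|b_k|\big)\le0.$$
If $a_k>\sqrt3|b_k|$, take $c_k=b_k/a_k$. Then, by (2.3),
$$t_k=p_k(1-3c_k^2)\big(a_k^2-(p_k-a_k)(2p_k-a_k)\big)\le p_k(a_k^2-3b_k^2).$$
Since $\sum p_k=m$ and $1-3\sigma>0$, inequality (2.6) forces $a_k^2-3b_k^2\ge1-3\sigma$ for some index of the second kind. This is (2.2). ∎

**Remark 2.2** (Antecedents). Comparing the Hermitian and skew-Hermitian parts of a triangular operator through traces of its powers is a classical device [GK70]. The number $3$ also has a precedent in circuit theory. When $P$ has rank one, $HP=0$ and $\|PN\|^2<1/3$, the existence of an eigenvalue with $\Re\nu<1$ corresponds to the limit on stabilizing a tunnel diode by a passive network. That limit is related to Fano's sum rules [Fan50], and we attribute it from memory to Smilen and Youla [SY61]. The proof above does not rely on these results.

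We apply the lemma to a quadratic polynomial in $\mathcal L(s)$. The hyperbolas of [HS16] are level curves of the real part of this polynomial.

**Theorem 2.3.** *Let $\mathcal L$ be self-adjoint with compact resolvent. Assume (H) with $D\le1/\sqrt2$, and let $s>0$. If $3s^2D^2(1-D^2)<d^2$, then*
$$\operatorname{dist}\big(\lambda+is,\operatorname{Spec}(\mathcal L(s))\big)\le\frac{sD^2}{\sqrt{1-3s^2D^2(1-D^2)/d^2}}.\tag{2.7}$$
*If $s\le d/(\sqrt3D)$, then*
$$\operatorname{dist}\big(\lambda+is,\operatorname{Spec}(\mathcal L(s))\big)\le s\min\{D,3D^2\}.\tag{2.8}$$

*Proof.* Hypothesis (H) remains true when $d$ is decreased, so in proving (2.8) we may assume $d=\sqrt3sD$. After shifting and rescaling, we take $\lambda=0$ and $d=1$. Let $P$ be the orthogonal projector onto $E(0,\mathcal L)$, and set
$$R=I-Q,\qquad X=i(\mathcal L(s)-is)=i\mathcal L+sR.$$
We must find an eigenvalue $w$ of $X$ with $|w|$ suitably small.

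Suppose first that $\mathcal H$ is finite-dimensional. The only properties of $R$ that we use are
$$0\le R\le I,\qquad PRP\le D^2.\tag{2.9}$$
Define
$$N=X(s-X)=\mathcal L^2+s^2(R-R^2)+is(\mathcal L-\mathcal LR-R\mathcal L).$$
Its Hermitian part is $H=\mathcal L^2+s^2(R-R^2)$, so $H\ge P^\perp$. Let $Y=(R-R^2)^{1/2}$. Since $P\mathcal L=0$,
$$PNv=\Gamma\begin{pmatrix}\mathcal Lv\\ sYv\end{pmatrix},\qquad \Gamma=s\begin{pmatrix}-iPRP^\perp&PY\end{pmatrix}.$$
The column vector has squared norm $\langle Hv,v\rangle$. Because $D^2\le1/2$,
$$\Gamma\Gamma^*=s^2\big(PRP-(PRP)^2\big)\le s^2D^2(1-D^2).$$
Thus (2.1) holds with $\sigma=s^2D^2(1-D^2)<1/3$.

Let $\nu$ be the eigenvalue given by Lemma 2.1, and put $\rho=\sqrt{1-3\sigma}$. By the spectral mapping theorem, $\nu=w(s-w)$ for an eigenpair $(w,\phi)$ of $X$ with $\|\phi\|=1$. We have $\Re\nu=\langle H\phi,\phi\rangle\ge1-\|P\phi\|^2$, so (2.2) gives $\|P\phi\|^2\ge\rho$. We also have $wP\phi=sPR\phi$ and $\Re w=s\langle R\phi,\phi\rangle$. Hence
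$$\rho|w|^2\le s^2\|PR^{1/2}\|^2\langle R\phi,\phi\rangle\le sD^2\,\Re w\le sD^2|w|.$$
Therefore $|w|\le sD^2/\rho$, which is (2.7).

When $\sqrt3sD=1$, we have $\rho=D$ and so $|w|\le sD$. This proves (2.8) for $D\ge1/3$. Suppose that $D<1/3$. By (2.2), the number $x=\Re\nu$ lies in $[0,1-D]$, and
$$|\nu|^2\le x^2+\tfrac13\big((1-x)^2-D^2\big).$$
The right side is convex in $x$. Its values at the endpoints are $(1-D^2)/3$ and $(1-D)^2$, and the second is the larger. Thus $|\nu|\le1-D$. Since $|s-w|\ge s(1-D)$, we conclude that $|w|\le1/s=3sD^2$.

For general $\mathcal H$, let $\Pi_n$ be the spectral projector of $\mathcal L$ for $[-n,n]$. On its finite-dimensional range, $\Pi_nR\Pi_n$ satisfies (2.9). We obtain numbers $w_n$ obeying the required bound, and unit vectors $\phi_n$ with
$$i\mathcal L\phi_n=w_n\phi_n-s\Pi_nR\phi_n.$$
The vectors $\mathcal L\phi_n$ are bounded and the resolvent is compact, so $(w_n,\phi_n)$ converges along a subsequence. Since $\Pi_n\to I$ strongly and $\mathcal L$ is closed, the limit is an eigenpair of $X$. ∎

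For $s<d/2$, the denominator in (2.7) is at least $\sqrt{1-3s^2/(4d^2)}$, which exceeds $1-2s/d$. So for $D\le1/\sqrt2$, the estimate also improves [DO24, Theorem 2.5] within the range of that theorem.

**Example 2.4** (Equality). Let $\mathcal L=\operatorname{diag}(-1,0,1)$, and let $W$ be the orthogonal complement of $(2,1,2)^T$. Then (H) holds with $\lambda=0$, $d=1$ and $D=1/3$. The characteristic polynomial of $X$ is $w^3-sw^2+w-s/9$. At $s=d/(\sqrt3D)=\sqrt3$, it equals $(w-1/\sqrt3)^3$. All three eigenvalues have merged, and equality holds in (E), (2.7) and (2.8).

## 3. Constructing Hidden Eigenvectors

We now show that nothing like Theorem 2.3 holds slightly beyond its range.

**Theorem 3.1.** *Let $D,d,s>0$ satisfy (1.1), and let $T>0$ and $0<\varepsilon<1$. There are a real symmetric matrix $\mathcal L$ and a real orthogonal projector $Q$ with the following properties.*

1. *Zero is a simple eigenvalue of $\mathcal L$, and the only eigenvalue in $[-d,d]$. Its eigenvector satisfies $\delta(\psi)<D$.*
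2. *Every eigenpair $(\mu,\phi)$ of $\mathcal L(s)$ satisfies*
$$|\Re\mu|>T,\qquad \frac{\|Q\phi\|^2}{\|\phi\|^2}=\frac{\Im\mu}{s}<\varepsilon.$$

The proof has three stages. We first use the triangular matrix $V$ of Lemma 2.1 to place the whole spectrum in the strip
$$\Sigma=\{z\in\mathbb C:\ \Im z\,(s-\Im z)>d^2\}.$$
This is where (1.1) is needed. We then move the eigenvalues far away, at an arbitrarily small cost in $d$ and $D$. In these two stages $Q$ is allowed to be a positive contraction, and the last stage restores a projector.

A matrix is *complex symmetric* if $A^T=A$, in which case $\Re A$ and $\Im A$ are real. We call such a matrix *admissible* if:

- (i) $0<\Im A<s$;
- (ii) zero is a simple eigenvalue of $\Re A$, and the only one in $[-d,d]$;
- (iii) the corresponding unit eigenvector satisfies $\langle(s-\Im A)\psi,\psi\rangle<sD^2$.

Its *margin* is the least slack in these three conditions. In (ii), the slack is the distance from $[-d,d]$ to the nonzero eigenvalues of $\Re A$. We use two elementary facts.

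*Stability.* Let $A$ be admissible, and let $A'$ be complex symmetric with $\|A'-A\|\le\eta$. If $\eta$ is small in terms of $s$, $d$ and the margin, then $A'-\lambda$ is admissible for some real $\lambda$ with $|\lambda|\le\eta$. Indeed, the eigenvalues of $\Re A$ move by at most $\eta$. The new unit eigenvector $\psi'$ satisfies $\|(\Re A)\psi'\|\le2\eta$, so it is within $2\eta/d$ of the span of $\psi$. The dimension plays no role.

*Symmetrization.* Let
$$U=\frac1{\sqrt2}\begin{pmatrix}I&I\\ iI&-iI\end{pmatrix},\qquad \Pi=U^TU=\begin{pmatrix}0&I\\ I&0\end{pmatrix}.$$
The matrix $U$ is unitary. If $M^T=\Pi M\Pi$, then $UMU^*$ is complex symmetric. The same holds with $1\oplus U$ and $1\oplus\Pi$ in place of $U$ and $\Pi$.

**Lemma 3.2.** *Under (1.1), there is an admissible matrix whose eigenvalues are simple and lie in $\Sigma\setminus\{is/2\}$.*

*Proof.* Put $t=\sqrt3D$, $d_1=s/(t+t^{-1})$ and $\gamma=td_1$. Then $d_1>d$ and $\gamma(s-\gamma)=d_1^2$. So $\Sigma$ contains the lines $\Im z=\gamma$ and $\Im z=s-\gamma$. Fix $n\ge2$ so large that it also contains $i(s-\gamma+\gamma/n)$.

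Let $e=n^{-1/2}(1,\dots,1)^T$. Let $V$ be the real upper triangular matrix with $V+V^T=ee^T$, and put $S=V-ee^T/2$. By (2.4), $\|Se\|^2<1/12$. The triangular matrix
$$A_0=i(s-\gamma)+2i\gamma V$$
has the single eigenvalue $i(s-\gamma+\gamma/n)$. In a real orthonormal basis beginning with $e$,
$$2i\gamma S=\begin{pmatrix}0&u^*\\ u&G\end{pmatrix},\qquad A_0=\begin{pmatrix}is&u^*\\ u&G+i(s-\gamma)\end{pmatrix}.$$
Here $G$ is Hermitian, $G^T=-G$, $\bar u=-u$, and $\|u\|<\gamma/\sqrt3=Dd_1$.

Define
$$C=\begin{pmatrix}G+i(s-\gamma)&2d_1\\ 0&-G+i\gamma\end{pmatrix},\qquad c=\begin{pmatrix}u\\0\end{pmatrix},\qquad A=\begin{pmatrix}is&c^*/\sqrt2&c^T/\sqrt2\\ c/\sqrt2&C&0\\ \bar c/\sqrt2&0&C^T\end{pmatrix}.$$
The scalars $c^*(C-z)^{-1}c$ and $c^T(C^T-z)^{-1}\bar c$ are transposes of each other, hence equal. Taking Schur complements gives
$$\det(A-z)=\det(C-z)\,\det\begin{pmatrix}is-z&c^*\\ c&C-z\end{pmatrix}.$$
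The last matrix is block triangular, with diagonal blocks $A_0-z$ and $-G+i\gamma-z$. It follows that $\operatorname{Spec}(A)\subset\Sigma$.

To check admissibility, we compute
$$\Re C=\begin{pmatrix}G&d_1\\ d_1&-G\end{pmatrix},\qquad \Im C=\begin{pmatrix}s-\gamma&-id_1\\ id_1&\gamma\end{pmatrix}.$$
The eigenvalues of $\Im C$ are $0$ and $s$, so $0\le\Im A\le s$. Also,
$$(\Re C)^2=(G^2+d_1^2)\oplus(G^2+d_1^2).$$
Thus $\|(\Re A)v\|\ge d_1\|v\|$ whenever the first coordinate of $v$ vanishes. Consequently $\Re A$ has at most one eigenvalue in $(-d_1,d_1)$, counting multiplicity.

Put $x=-(\Re C)^{-1}c$. Then $\|x\|\le\|u\|/d_1<D$, and
$$c^*x=-u^*G(G^2+d_1^2)^{-1}u=0,$$
because $G(G^2+d_1^2)^{-1}$ is skew-symmetric and $u^*=-u^T$. Hence $\psi=(1,x/\sqrt2,\bar x/\sqrt2)$ is a null vector of $\Re A$. The first row and column of $s-\Im A$ vanish, so
$$\langle(s-\Im A)\psi,\psi\rangle\le s\|x\|^2<sD^2\|\psi\|^2.$$

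Exchanging the last two block rows and columns turns $A$ into $A^T$. By symmetrization, we may therefore take $A$ to be complex symmetric.

We finish with three perturbations, each small enough to keep the spectrum in $\Sigma$. Replacing $\Im A$ by $(1-2\eta)\Im A+\eta s$, with $\eta>0$ small, makes $A$ admissible. The discriminant of the characteristic polynomial does not vanish identically on complex symmetric matrices, so by stability we can next make the eigenvalues simple. Adding a small imaginary constant then ensures that $is/2$ is not an eigenvalue. ∎

The second stage uses the fact that nilpotent matrices can be close to normal ones. This idea comes from the study of norm limits of nilpotent operators [Her74, AFV74]. We derive the form we need from Lin's theorem [Lin97, FR96], which states:

> For every $\eta>0$ there is a $\kappa>0$, independent of the dimension, such that every square matrix $M$ with $\|M\|\le1$ and $\|M^*M-MM^*\|<\kappa$ is within distance $\eta$ of a normal matrix.

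**Lemma 3.3.** *For every $\eta>0$, there are a diagonal matrix $\Lambda$ with $\|\Lambda\|\le1$ and complex symmetric nilpotent matrices $J,J'$ such that*
$$\|J-\Lambda\|<\eta,\qquad \|J'-(1\oplus\Lambda)\|<\eta.$$

*Proof.* Let $M$ have the entries $\frac1k,\frac2k,\dots,1,\dots,\frac2k,\frac1k$ on its superdiagonal, and zeros elsewhere. It is nilpotent, with $\|M\|=1$ and $\|M^*M-MM^*\|\le2/k$. For large $k$, Lin's theorem gives a normal matrix as close to $M$ as we wish. Divide both matrices by an eigenvalue of largest modulus of the normal one, and pass to an orthonormal eigenbasis of the latter. We obtain a nilpotent $J_1$ and a diagonal $\Lambda_1$ with $\|J_1-\Lambda_1\|<\eta/3$, where $\Lambda_1$ has norm $1$ and has $1$ as an entry.

Set $\Lambda=\Lambda_1\oplus\Lambda_1$ and $J=U(J_1\oplus J_1^T)U^*$. Then $J$ is complex symmetric and nilpotent. Since $U$ commutes with $\Lambda$, we have $\|J-\Lambda\|<\eta/3$.

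For $0\le\theta\le1$, the eigenvalues of $\Lambda+\theta(J-\Lambda)$ lie in the union of the open disks of radius $\eta/3$ about the entries of $\Lambda$. They vary continuously with $\theta$, so $1$ and $0$ belong to the same component of this union. Hence $\Lambda$ has distinct entries $1=\zeta_1,\dots,\zeta_l$ with $|\zeta_j-\zeta_{j+1}|<2\eta/3$ and $|\zeta_l|<\eta/3$.

In the second summand of $1\oplus\Lambda$, replace one occurrence of each $\zeta_j$ by $\zeta_{j+1}$, where $\zeta_{l+1}=0$. This changes the matrix by less than $2\eta/3$, and the result is $0\oplus\Lambda$ with its coordinates permuted. Applying the same permutation to $0\oplus J$ gives $J'$. ∎

**Lemma 3.4.** *Under the assumptions of Theorem 3.1, there is an admissible matrix all of whose eigenvalues satisfy $|\Re\mu|>T$ and $\Im\mu=\varepsilon s/2$.*

*Proof.* Let $\mathcal U$ be the set of complex symmetric $2\times2$ matrices $B$ such that

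- $0<\Im B<s$;
- $\Re B$ has one eigenvalue above $d$ and one below $-d$;
- $B$ has distinct eigenvalues.

The first two conditions define an open subset of $\mathbb C^3$ that is the product of a convex set and a connected set. The third removes the zero set of a nonzero complex polynomial. So $\mathcal U$ is open and connected. It contains
$$B_0=\operatorname{diag}(T_1,-T_1)+i\varepsilon s/2,\qquad T_1=T+d+1.$$

Every $z\in\Sigma\setminus\{is/2\}$ is an eigenvalue of a member of $\mathcal U$. To see this, write $z=is/2+x+iy$, and choose $h$ with $d^2<h^2<s^2/4-y^2$. Set
$$r=\sqrt{x^2+h^2},\qquad p=\frac{xy}r,\qquad q=\sqrt{h^2+y^2-p^2},\qquad B=\frac{is}2+\begin{pmatrix}r+ip&iq\\ iq&-r-ip\end{pmatrix}.$$
Then $r>d$, $p^2+q^2<s^2/4$, and $(r+ip)^2-q^2=(x+iy)^2$. So $B\in\mathcal U$, and its eigenvalues are $z$ and $is-z$.

We can join $B_0$ to $B$ by a holomorphic disk in $\mathcal U$. By polynomial approximation, there is a polynomial path $\pi:[0,1]\to\mathcal U$ from $B_0$ to $B$. It maps a thin open rectangle containing $[0,1]$ into $\mathcal U$. Let $\varphi$ be a conformal map of the unit disk onto this rectangle with $\varphi(0)=0$, and let $\zeta_0=\varphi^{-1}(1)$. Then $\zeta\mapsto\pi(\varphi(\zeta_0\zeta))$ is holomorphic on a disk about $0$ of radius greater than $1$. It takes values in $\mathcal U$, and it sends $0$ to $B_0$ and $1$ to $B$.

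Let $A$ be the matrix of Lemma 3.2, with eigenvalues $z_1,\dots,z_n$. Fix such a disk $B_k(\zeta)$ for each $z_k$. The eigenvalues of $B_k(\zeta)$ are distinct, so they are given by holomorphic functions $f_k,g_k$ on the same disk, with
$$f_k(1)=z_k,\qquad \{f_k(0),g_k(0)\}=\operatorname{Spec}(B_0).$$

With these choices fixed, let $\eta$ be small, and take $\Lambda,J,J'$ from Lemma 3.3. Form
$$\widehat A=A\oplus\bigoplus_{k=1}^n\bigoplus_jB_k(\Lambda_{jj}).$$
The added blocks belong to a fixed compact subset of $\mathcal U$. Thus $\widehat A$ is admissible, and its margin is bounded below independently of $\eta$.

A complex symmetric matrix with simple eigenvalues has eigenvectors $v_j$ with $v_j^Tv_j=1$ and $v_j^Tv_l=0$ for $j\ne l$. Its spectral projectors are $v_jv_j^T$, with norms $\|v_j\|^2$. These norms are bounded on compact subsets of $\mathcal U$. Diagonalizing block by block and reordering, we obtain
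$$\widehat A=Z\Big(\bigoplus_{k=1}^n f_k(1\oplus\Lambda)\oplus g_k(\Lambda)\Big)Z^T,\qquad Z^TZ=I,$$
where $\|Z\|$ is bounded independently of $\eta$. Define
$$A'=Z\Big(\bigoplus_{k=1}^n f_k(J')\oplus g_k(J)\Big)Z^T.$$
This matrix is complex symmetric. Since $J$ and $J'$ are nilpotent, $\operatorname{Spec}(A')=\operatorname{Spec}(B_0)$.

For a power series $f(\zeta)=\sum\alpha_j\zeta^j$ with radius of convergence greater than $1$, we have
$$\|f(J)-f(\Lambda)\|\le\eta\sum j|\alpha_j|(1+\eta)^{j-1}=O(\eta).$$
The same estimate holds for $J'$ and $1\oplus\Lambda$. Therefore $\|A'-\widehat A\|=O(\eta)$. For small $\eta$, stability shows that $A'-\lambda$ is admissible for some real $\lambda$ with $|\lambda|<1$. This is the required matrix. ∎

*Proof of Theorem 3.1.* Let $A$ be the matrix of Lemma 3.4, let $n$ be its size, and put $M=\Im A/s$. Choose a power of two $p>n/\varepsilon$. On $\mathbb C^n\oplus\mathbb C^p$, the standard dilation
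$$Q=\begin{pmatrix}M&(M-M^2)^{1/2}\\ (M-M^2)^{1/2}&I-M\end{pmatrix}\oplus0_{p-n}$$
is a real orthogonal projector. Its compression to $\mathbb C^p$ has trace less than $n$. Apply a normalized Hadamard matrix to a real orthonormal eigenbasis of that compression. This gives a real orthonormal basis $h_1,\dots,h_p$ of $\mathbb C^p$ with
$$\langle Qh_j,h_j\rangle<n/p<\varepsilon.$$

For $\theta>d$, set
$$\mathcal L=\Re A\oplus\theta\sum_{j=1}^p j\,h_jh_j^T.$$
The first assertion follows from (ii) and (iii), since $\delta^2(\psi\oplus0)=\langle(I-M)\psi,\psi\rangle$.

For the second, write
$$\theta^{-1}\mathcal L(s)=\Big(0\oplus\sum j\,h_jh_j^T\Big)+\theta^{-1}\big((\Re A\oplus0)+isQ\big).$$
The first-order corrections to a semisimple eigenvalue are the eigenvalues of the perturbation compressed to its eigenspace [Kat95, Chapter II, §2.3]. So, as $\theta\to\infty$, $n$ eigenvalues of $\mathcal L(s)$ converge to those of $A$. The remaining ones are
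$$j\theta+is\langle Qh_j,h_j\rangle+o(1),\qquad 1\le j\le p.$$
For large $\theta$, all of them satisfy $|\Re\mu|>T$ and $\Im\mu<\varepsilon s$. Finally, the imaginary part of $\langle\mathcal L(s)\phi,\phi\rangle=\mu\|\phi\|^2$ gives $\Im\mu=s\|Q\phi\|^2/\|\phi\|^2$. ∎

## 4. Applications and Illustrations

### 4.1. Choosing the Shift.

Let $s_*(D)$ be the supremum of the numbers $c$ such that (H) implies (E) for all $0<s\le cd$, for every self-adjoint $\mathcal L$ with compact resolvent and every closed subspace $W$. Theorem 2.3 and Theorem 3.1, with $T=s$, give the following.

**Corollary 4.1.** *For $0<D\le1/\sqrt3$,*
$$\frac1{\sqrt3\,D}\le s_*(D)\le\frac1{\sqrt3\,D}+\sqrt3\,D.$$
*In particular, the constant $1/\sqrt3$ in the condition $s\le d/(\sqrt3D)$ cannot be increased.*

The table compares these bounds, rounded outward, with the earlier guarantee.

| $D$ | range of $s/d$ in [DO24] | lower bound on $s_*(D)$ | upper bound on $s_*(D)$ |
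|---|---|---|---|
| $0.2$ | $\le0.4$ | $2.88$ | $3.24$ |
| $0.1$ | $\le0.45$ | $5.77$ | $5.95$ |
| $0.01$ | $\le0.495$ | $57.73$ | $57.76$ |

The algorithm of [DO24] searches for eigenvalues of $\mathcal L(s)$ within $s\delta^*$ of $[a,b]+is$, where $\delta^*$ is the tolerance. Suppose that $\delta^*\le1/\sqrt2$. Suppose also that each eigenvalue of $\mathcal L$ in $[a,b]$ is simple and at distance at least $d$ from the rest of the spectrum. For any $s\le d/(\sqrt3\delta^*)$, an empty search then proves that no eigenpair with $\lambda\in[a,b]$ has $\delta(\psi)\le\delta^*$. When $\delta^*<1/3$, the smaller search radius $3s(\delta^*)^2$ suffices.

### 4.2. Spatial Localization on a Graph.

One might hope for a larger threshold when $\mathcal L$ is a Laplacian and $Q$ is multiplication by a characteristic function. We show that the counterexample persists, beginning with graphs. A *weighted graph Laplacian* is a real symmetric matrix with nonpositive off-diagonal entries and zero row sums. We correct the signs by passing to a double cover, a device familiar from [Gre96].

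**Proposition 4.2.** *Assume (1.1), and let $T>0$. There are a Laplacian $\mathcal G$ of a complete graph with positive weights, and a diagonal orthogonal projector $\widetilde Q$, with the following properties. The matrix $\mathcal G$ has a simple eigenvalue $\lambda_0$ satisfying (H) with strict inequalities, for $W=\operatorname{Range}(\widetilde Q)$. The matrix $\mathcal G+is\widetilde Q$ has no eigenvalue with $|\Re\mu-\lambda_0|\le T$.*

*Proof.* Take the $n\times n$ matrices $\mathcal L,Q$ of Theorem 3.1, in a real orthonormal basis that diagonalizes $Q$. Let $\mathbf 1$ be the vector of ones. For large $\theta$, set
$$F=\theta(I+\mathbf 1\mathbf 1^T)+\tfrac12\operatorname{diag}(\mathcal L\mathbf 1),\qquad \lambda_0=2\theta(n+1),$$
$$\mathcal G=\lambda_0+\begin{pmatrix}\mathcal L-F&-F\\ -F&\mathcal L-F\end{pmatrix},\qquad \widetilde Q=Q\oplus Q.$$
The row sums of $\mathcal G$ vanish, and its off-diagonal entries are negative for large $\theta$.

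On vectors of the form $(x,-x)$, the pair $(\mathcal G-\lambda_0,\widetilde Q)$ acts as $(\mathcal L,Q)$. On vectors of the form $(x,x)$, it acts as $(\mathcal L-2F,Q)$. For large $\theta$ we have $\mathcal L-2F<-(T+d)$. The second subspace therefore contributes only eigenvalues with real part below $\lambda_0-T-d$, both to $\mathcal G$ and to $\mathcal G+is\widetilde Q$. ∎

### 4.3. Spatial Localization in a Domain.

We realize the graph by rooms joined with thin tubes. Such approximations are classical (see [CdV87]), and we include the short argument needed here.

**Theorem 4.3.** *Assume (1.1), and let $T>0$. There are a bounded, connected, Lipschitz polyhedral domain $\Omega\subset\mathbb R^3$ and a finite union of boxes $K\subset\Omega$ with the following properties. The Neumann Laplacian $-\Delta$ on $\Omega$ has a simple eigenvalue $\lambda$ satisfying (H) for $W=L^2(K)$. The operator $-\Delta+is\chi_K$ has no spectrum in the strip $|\Re\mu-\lambda|\le T$.*

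*Proof.* Apply Proposition 4.2 with $T+1$ in place of $T$, and let $\ell$ be the size of $\mathcal G$. For $1\le j\le\ell$, let the room $\Omega_j$ be the union of the two bars
$$(0,4\ell+4)\times(4j-1,4j+1)\times(-1,0),\qquad (4j-1,4j+1)\times(0,4\ell+4)\times(1,2),$$
and the post $(4j-\frac12,4j+\frac12)^2\times[0,1]$. The rooms are disjoint, connected Lipschitz domains with a common volume $v$. Let $K$ be the union of those with $\widetilde Q_{jj}=1$.

For $j<k$ and small $h>0$, join $\Omega_j$ to $\Omega_k$ by the tube $\omega_{jk}\times[0,1]$. Here $\omega_{jk}$ is an open square centered at $(4k,4j)$, with area $h^2v|\mathcal G_{jk}|$. Let $\Omega^h$ be the resulting domain, and let $\mathcal L_h=-h^{-2}\Delta$ on $\Omega^h$ with Neumann conditions. This operator is unitarily equivalent, by dilation, to the Neumann Laplacian on $h\Omega^h$. It therefore suffices to prove the assertions for $\mathcal L_h$.

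Let $s'\in\{0,s\}$. Let $(\mu,u)$ be an eigenpair of $\mathcal L_h+is'\chi_K$, with $\|u\|^2=v$ and with $\mu$ in a fixed bounded set. Then $\|\nabla u\|=O(h)$. If $x_j$ is the mean of $u$ on $\Omega_j$, the Poincaré inequality gives $\|u-x_j\|_{H^1(\Omega_j)}=O(h)$.

Let $\omega\subset\partial\Omega_j$ be an end of a tube. Hölder's inequality and the trace embedding $H^1(\Omega_j)\to L^4(\partial\Omega_j)$ give
$$\|u-x_j\|_{L^2(\omega)}\le|\omega|^{1/4}\|u-x_j\|_{L^4(\partial\Omega_j)}=O(h^{3/2}).$$
So the mean of $u$ on $\omega$ is $x_j+O(h^{1/2})$, and $\|u\|_{L^2(\omega)}=O(h)$. Integrating $\partial_3u$ along the tube shows that the $L^2$ norm of $u$ on the tube is $O(h)$. Hence
$$\Big\|u-\sum_jx_j\chi_{\Omega_j}\Big\|=O(h).\tag{4.1}$$

For a unit vector $y\in\mathbb C^\ell$, let $\varphi_y$ equal $y_j$ on $\Omega_j$ and interpolate linearly along each tube. The estimate for the means on the tube ends gives
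$$h^{-2}\int_{\Omega^h}\nabla u\cdot\nabla\overline{\varphi_y}=v\sum_{j<k}|\mathcal G_{jk}|(x_k-x_j)\overline{(y_k-y_j)}+O(h^{1/2})=v\langle\mathcal Gx,y\rangle+O(h^{1/2}).$$
Testing the eigenvalue equation against $\varphi_y$ and using (4.1), we obtain
$$\|(\mathcal G+is'\widetilde Q-\mu)x\|=O(h^{1/2}),\qquad \|x\|=1+O(h).\tag{4.2}$$

Take $s'=s$. The spectrum of $\mathcal L_h+is\chi_K$ consists of eigenvalues with $0\le\Im\mu\le s$. The resolvent of $\mathcal G+is\widetilde Q$ is bounded on the rectangle $|\Re\mu-\lambda_0|\le T+1$, $0\le\Im\mu\le s$. By (4.2), this rectangle contains no eigenvalue of $\mathcal L_h+is\chi_K$ when $h$ is small.

Now take $s'=0$. The min–max principle, applied to the functions $\varphi_y$, shows that the first $\ell$ eigenvalues of $\mathcal L_h$ are at most $\|\mathcal G\|$. Choose corresponding orthogonal eigenfunctions. By (4.1) and (4.2), every sequence $h\to0$ has a subsequence along which their vectors of means converge to an orthonormal eigenbasis of $\mathcal G$. The first $\ell$ eigenvalues therefore converge to those of $\mathcal G$, with multiplicity. The next eigenvalue tends to infinity, since otherwise we would obtain $\ell+1$ orthonormal vectors in $\mathbb C^\ell$.

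For small $h$, then, $\mathcal L_h$ has a simple eigenvalue $\lambda$ with $|\lambda-\lambda_0|<1$ and with gap greater than $d$. By (4.1) and the convergence of the means, its eigenfunction satisfies $\delta(\psi)<D$. ∎

## 5. Concluding Remarks

For $D\le1/\sqrt3$, we have determined the largest range of shifts in which (H) implies the encoding bound (E), up to a factor $1+3D^2$. Throughout $s\le d/(\sqrt3D)$, the error is at most $3sD^2$. Beyond $(1+3D^2)\,d/(\sqrt3D)$, there may be no nearby eigenvalue at all, even for a Neumann Laplacian in three dimensions.

Several questions remain. We have not found $s_*(D)$ exactly for fixed $D$. Theorem 2.3 produces one eigenvalue near $\lambda+is$, and it does not assert that the full multiplicity of $\lambda$ is recovered. Our counterexamples depend on the given $s$, and we have not estimated their size. It would be useful to know how the threshold changes when the dimension of $\mathcal H$ is bounded, or when $\mathcal L$ is a differential operator in one or two variables.
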